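\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\PE}{\rho_{\mathrm{PE}}}
\newcommand{\QE}{\rho_{\mathrm{QE}}}
\newcommand{\etal}{\textit{et al.}}

\title{Expressivity of Quantum Models on the Boolean Cube,\\ One Parity at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum models for categorical data must represent real-valued functions of $n$ bits, preferably with few qubits. Herman \etal\ proved five expressivity theorems for such models, using a phase embedding and an embedding built from quantum random access codes (QRACs). The last of them states that an ensemble of QRAC models on $\lceil n/3\rceil$ qubits expresses every function of degree at most $\lceil n/3\rceil$. We derive all five from one observation: a parity can be read from a product state whenever its bits are stored on different qubits. The proof needs no Pauli expansion of the multi-qubit state and no counting of overlaps within the ensemble, and no theorem depends on another. The same observation determines the smallest possible QRAC ensemble up to a factor $O(n)$.
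\end{abstract}

\noindent\textbf{Index terms:} Boolean cube, expressivity, linear quantum models, ensembles, quantum random access codes.

\section{Introduction}

Once categorical features are written in binary, the target of a supervised learning problem is a real-valued function on the Boolean cube $\B^n=\{0,1\}^n$. A \emph{variational linear quantum model} encodes the input in a quantum state and returns the expectation of a trainable observable. Which targets it can reach depends on the encoding, as Schuld \etal~\cite{SSM} showed for continuous inputs.

Herman \etal~\cite{Herman} studied two encodings of Boolean inputs. The \emph{phase embedding} places one bit on each qubit. The \emph{QRAC embedding} of Yano \etal~\cite{Yano} places three, using a code due to Chuang~\cite{ANTV}. The main results of~\cite{Herman} are five theorems on the functions expressed by single models and by sums of models, called \emph{ensembles}. Their proofs begin with the model. They compute the Fourier expansion of its output, follow that expansion through a preprocessing of the input, and then share each Fourier coefficient of the target among all members able to carry it. We begin instead with one parity in the target, and choose one member and one measurement that produce it.

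The ingredients have been used before. Hadfield~\cite{Hadfield} represents functions on computational basis states by replacing each parity with a product of Pauli operators. Closest to our argument, Fuller \etal~\cite[Proposition~1]{Fuller} read a two-bit parity from a QRAC state, after using a graph coloring to put the two bits on different qubits. Our Lemma~\ref{lem:main} extends their step to arbitrary parities and to ensembles. K\"ubler \etal~\cite[Appendix~C.1]{Kubler} note more generally that the function space of a single product embedding is a tensor product of one-qubit function spaces. The ensembles, and the fact that a small set of bits can be permuted into different triplets, come from~\cite{Herman}. Our contribution is to show that this fact and the reading of one parity already make a complete proof. We know of no earlier proof of the two ensemble theorems other than those in~\cite{Herman}.

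\subsection{Main Results}

We prove the following results of~\cite{Herman}, keeping their numbering.
\begin{enumerate}
\item One phase model on $n$ qubits expresses every function on $\B^n$ (Theorem~\ref{thm:phase}). An ensemble of phase models on $d$ qubits expresses every function of degree at most $d$ (Theorem~\ref{thm:phase-ens}).
\item One QRAC model on $\lceil n/3\rceil$ qubits, with or without a permutation of the input, expresses every function whose parities each use at most one bit per qubit (Theorems~\ref{thm:qrac} and~\ref{thm:perm}). An ensemble of such models expresses every function of degree at most $\lceil n/3\rceil$ (Theorem~\ref{thm:qrac-ens}).
\end{enumerate}
The representations are exact and hold for every $n$. The proofs rely on no cited result. Theorem~\ref{thm:phase} taken alone also has a standard one-line proof, which we recall and do not claim to shorten. The gain lies in the other four theorems and in having one argument for all five.

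\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:emb} contains the whole proof and compares it with the original. The appendices are not needed for the proof. Appendix~\ref{app:size} answers a question of~\cite{Herman} about ensemble size, and Appendix~\ref{app:conv} records three small corrections to~\cite{Herman}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Analysis on the Boolean Cube}

For $S\subseteq[n]=\{1,\dots,n\}$, the \emph{parity} on $S$ is $\chi_S(\bm b)=\prod_{j\in S}(-1)^{b_j}$. The product $\chi_S\chi_T=\chi_{S\triangle T}$ has mean zero unless $S=T$. Hence the $2^n$ parities form an orthogonal basis of the space $\mathcal G$ of real functions on $\B^n$, and each $g\in\mathcal G$ has a unique expansion
\[
g=\sum_{S\subseteq[n]}\widehat g(S)\,\chi_S .
\]
We call $S$ a \emph{frequency} of $g$ if $\widehat g(S)\neq0$. The \emph{degree} of $g$ is the largest size of a frequency.

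\subsection{Variational Quantum Machine Learning}

An \emph{embedding} assigns a density matrix $\rho(\bm b)$ to each input $\bm b$. A finite family of embeddings $\{\rho_t\}$, or \emph{ensemble}, \emph{expresses} $g$ if there are observables (Hermitian matrices) $\bm O_t$ such that
\begin{equation}\label{eq:model}
\sum_t\Tr[\bm O_t\,\rho_t(\bm b)]=g(\bm b)\qquad\text{for all }\bm b\in\B^n .
\end{equation}
A single model is an ensemble with one member. A variational circuit realizes an observable as $\bm W^\dagger\bm D\bm W$, with $\bm W$ a trainable unitary and $\bm D$ real and diagonal. As in~\cite{Herman}, both are unrestricted, so every observable is available.

\section{Quantum Embeddings for the Boolean Cube}\label{sec:emb}

Both embeddings below are \emph{product embeddings}, meaning that $\rho(\bm b)=\sigma_1(\bm b)\otimes\dots\otimes\sigma_q(\bm b)$ for one-qubit states $\sigma_i(\bm b)$. Say that qubit $i$ \emph{stores} bit $j$ if some one-qubit observable has expectation $(-1)^{b_j}$ in $\sigma_i(\bm b)$ for every $\bm b$.

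\begin{lemma}\label{lem:main}
An ensemble of product embeddings expresses $g$ if, for each frequency $S$ of $g$, some member stores the bits of $S$ on distinct qubits.
\end{lemma}

\begin{proof}
The left side of~\eqref{eq:model} is linear in the observables, so it suffices to express $\chi_S$ for each frequency $S$. Pick a member that stores the bits of $S$ on distinct qubits, and give all other members the zero observable. If qubit $i$ is the one used for $j\in S$, let $\bm A_i$ be an observable with expectation $(-1)^{b_j}$. On the remaining qubits let $\bm A_i=\I$. Then
\[
\Tr\Big[\Big(\bigotimes_i\bm A_i\Big)\Big(\bigotimes_i\sigma_i(\bm b)\Big)\Big]
=\prod_i\Tr[\bm A_i\,\sigma_i(\bm b)]
=\prod_{j\in S}(-1)^{b_j}=\chi_S(\bm b).\qedhere
\]
\end{proof}

To apply the lemma, recall that the Pauli operators $\X,\Y,\Z$ have expectations $x,y,z$ in the one-qubit state $\frac12(\I+x\X+y\Y+z\Z)$.

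\subsection{Phase Embedding}

The phase embedding applies a Hadamard gate $\mathsf H$ to each qubit of $|\bm b\rangle$, which gives
\[
\PE(\bm b)=\bigotimes_{j=1}^n\tfrac12\big(\I+(-1)^{b_j}\X\big).
\]
Qubit $j$ stores bit $j$, with the observable $\X$.

\begin{theorem}\label{thm:phase}
The embedding $\PE$ expresses every $g\in\mathcal G$.
\end{theorem}

\begin{proof}
All $n$ bits are stored on distinct qubits, so Lemma~\ref{lem:main} applies.
\end{proof}

Alternatively, the states $\mathsf H^{\otimes n}|\bm b\rangle$ are orthonormal, so $\bm O=\sum_{\bm a\in\B^n}g(\bm a)\PE(\bm a)$ works. This is the usual argument for basis encodings~\cite{Hadfield,Schuld}.

For $C\subseteq[n]$, let $\bm b_C$ list the bits indexed by $C$ in increasing order of index.

\begin{theorem}\label{thm:phase-ens}
Let $d\in[n]$. The ensemble of $d$-qubit embeddings $\bm b\mapsto\PE(\bm b_C)$, with $|C|=d$, expresses every $g\in\mathcal G$ of degree at most $d$.
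\end{theorem}

\begin{proof}
Each frequency lies in some $C$ of size $d$. The member indexed by $C$ stores its bits on distinct qubits, so Lemma~\ref{lem:main} applies.
\end{proof}

\subsection{QRAC Embedding}

The $(3,1)$-QRAC encodes three bits $u,v,w$ in the state
\[
\sigma(u,v,w)=\frac12\Big(\I+\frac{(-1)^u\X+(-1)^v\Y+(-1)^w\Z}{\sqrt3}\Big).
\]
This qubit stores all three bits, with the observables $\sqrt3\,\X$, $\sqrt3\,\Y$ and $\sqrt3\,\Z$. Let $m=\lceil n/3\rceil$. The QRAC embedding pads its argument with zeros to length $3m$ and prepares
\[
\QE(\bm b)=\bigotimes_{i=1}^m\sigma(b_{3i-2},b_{3i-1},b_{3i}).
\]
For a permutation $\tau=(\tau_1,\dots,\tau_n)$ of $[n]$, write $\tau(\bm b)=(b_{\tau_1},\dots,b_{\tau_n})$. The \emph{triplets} of $\tau$ are the $m$ sets $\{\tau_1,\tau_2,\tau_3\},\{\tau_4,\tau_5,\tau_6\},\dots$, the last of which may have fewer than three elements.

\begin{theorem}\label{thm:qrac}
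If every frequency of $g$ meets each set $\{3i-2,3i-1,3i\}$ at most once, then $\QE$ expresses $g$.
\end{theorem}

\begin{theorem}\label{thm:perm}
If every frequency of $g$ meets each triplet of $\tau$ at most once, then $\bm b\mapsto\QE(\tau(\bm b))$ expresses $g$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:qrac} and~\ref{thm:perm}]
In both cases qubit $i$ stores the bits of the $i$th triplet. The bits of each frequency are therefore stored on distinct qubits, and Lemma~\ref{lem:main} applies.
\end{proof}

The statement of Theorem~\ref{thm:perm} in~\cite{Herman} has $\tau$ in one place where $\tau^{-1}$ is needed. Appendix~\ref{app:conv} shows that the form above covers the same functions.

\begin{theorem}\label{thm:qrac-ens}
The ensemble of $m$-qubit embeddings $\bm b\mapsto\QE(\tau(\bm b))$, with $\tau$ ranging over the permutations of $[n]$, expresses every $g\in\mathcal G$ of degree at most $m=\lceil n/3\rceil$.
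\end{theorem}

\begin{proof}
A frequency $S$ has at most $m$ elements, and $3m-2\le n$. So some permutation $\tau^S$ places the elements of $S$ in the first $|S|$ of the positions $1,4,\dots,3m-2$. These positions belong to distinct qubits, and Lemma~\ref{lem:main} applies.
\end{proof}

Written out, the whole proof of Theorem~\ref{thm:qrac-ens} is the identity
\begin{equation}\label{eq:explicit}
g(\bm b)=\sum_{|S|\le m}\widehat g(S)\,
\Tr\Big[\Big((\sqrt3\,\X)^{\otimes|S|}\otimes\I^{\otimes(m-|S|)}\Big)\,\QE\big(\tau^S(\bm b)\big)\Big].
\end{equation}
Only $\I$ and $\X$ occur in these observables, and the same is true for Theorems~\ref{thm:phase} and~\ref{thm:phase-ens}. In those three theorems, a fixed layer of Hadamard gates can thus replace the universal trainable unitary $\bm W$.

Herman \etal\ also allow one-qubit states in which the three coefficients $1/\sqrt3$ are replaced by nonzero constants $c_1,c_2,c_3$. Our proofs cover this case by using the observables $\X/c_1$, $\Y/c_2$ and $\Z/c_3$.

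\subsection{Comparison with the Original Proofs}

In~\cite{Herman}, Theorem~\ref{thm:qrac-ens} is reached through Theorems~\ref{thm:qrac} and~\ref{thm:perm}, in five steps:
\begin{enumerate}
\item expand $\QE(\bm b)$ into $4^m$ Pauli strings and use their trace orthogonality;
\item set up a bijection between these strings and a set of frequencies;
\item transport the bijection along a permutation;
\item observe that the permuted frequency sets cover all sets of size at most $m$;
\item split $g$ into $n!$ auxiliary functions, dividing each coefficient by the number of permutations that cover its frequency.
\end{enumerate}
Our proof keeps step 4. Steps 1 and 2 are replaced by the single displayed line in Lemma~\ref{lem:main}. Step 3 disappears because the permutation is chosen after the parity, and step 5 disappears because each parity is given to only one member. The same lemma also replaces the separate arguments for the phase embedding: a double sum over matrix entries for Theorem~\ref{thm:phase}, and right inverses of the coordinate projections together with a second multiplicity count for Theorem~\ref{thm:phase-ens}.

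\section{Conclusion}

The five expressivity theorems of~\cite{Herman} hold for the same reason: expectations multiply across the qubits of a product state and add across the members of an ensemble. For each embedding, one only has to put the bits of each parity on different qubits. Like the original results, ours concern exact representation and give no guarantee on training or sampling cost. For example, the observable that reads $\chi_S$ in~\eqref{eq:explicit} has norm $3^{|S|/2}$.

\appendix

\section{The Size of the Ensemble}\label{app:size}

For $d=n/3$, the ensembles of~\cite{Herman} have $\binom n{n/3}$ phase models or $n!$ QRAC models, and that paper asks whether fewer QRAC models suffice. We first show that Lemma~\ref{lem:main} loses nothing for these embeddings.

\begin{lemma}\label{lem:conv}
If a family of embeddings $\QE(\tau(\bm b))$ expresses $g$, then for each frequency $S$ of $g$ there is a $\tau$ in the family whose triplets each meet $S$ at most once. If a family of embeddings $\PE(\bm b_C)$ expresses $g$, then each frequency of $g$ lies in one of the sets $C$.
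\end{lemma}

\begin{proof}
Each tensor factor is an affine function of the signs $(-1)^{b_j}$ of the bits fed to that qubit, and different qubits receive disjoint sets of bits. Multiplying out, the output of a member is a linear combination of parities that take at most one bit from each qubit and use no other bits. Both claims follow from uniqueness of the Fourier expansion.
\end{proof}

What remains is a problem about perfect hash families. We use the standard counting and random-choice arguments for such families~\cite{Mehlhorn,FK}. Cotler and Wilczek~\cite{CW} have applied these families to a related covering problem in quantum tomography.

\begin{theorem}
Let $n=3m$ and $1\le d\le m$. Let $N$ be the least size of a set of permutations whose QRAC ensemble expresses every function of degree at most $d$. Then
\[
r\le N\le 1+r\ln\binom nd,\qquad\text{where}\quad r=\frac{\binom nd}{3^d\binom md}.
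\]
In contrast, none of the $\binom nd$ members in Theorem~\ref{thm:phase-ens} can be omitted.
\end{theorem}

\begin{proof}
Say that $\tau$ \emph{covers} $S$ if each of its triplets meets $S$ at most once. Subsets of covered sets are covered. By Lemmas~\ref{lem:main} and~\ref{lem:conv}, a set of permutations therefore suffices exactly when every $d$-element set is covered by one of them.

One permutation covers exactly $3^d\binom md$ sets of size $d$, so $N\ge r$. By symmetry, a uniformly random permutation covers a given $d$-element set with probability $1/r$. For $k$ independent permutations, the expected number of uncovered sets is thus at most $\binom nd e^{-k/r}$. This is less than $1$ for $k=1+\lfloor r\ln\binom nd\rfloor$, so some choice covers all of them.

Finally, by Lemma~\ref{lem:conv}, the phase ensemble cannot express $\chi_C$ without the member indexed by $C$.
\end{proof}

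For $d=m$ both kinds of model use $m$ qubits, and $r=3^{-m}\binom{3m}{m}$. By Stirling's formula, up to factors polynomial in $m$, the smallest QRAC ensemble has $(9/4)^m$ members and the smallest phase ensemble has $(27/4)^m$.

\section{Conventions and Constants}\label{app:conv}

Herman \etal\ take $n=3m$ and describe a frequency by its indicator vector $\bm s$. Let $\mathcal K$ be the set of vectors with at most one $1$ among the positions $3i-2,3i-1,3i$, for each $i$. The hypothesis of our Theorem~\ref{thm:perm} is that $\tau(\bm s)\in\mathcal K$ for every frequency $\bm s$. The hypothesis printed in~\cite{Herman} is that $\bm s\in\tau(\mathcal K)$, which means $\tau^{-1}(\bm s)\in\mathcal K$. Any function satisfying it is therefore expressed by our theorem with the permutation $\tau^{-1}$.

The inverse is necessary. Let $n=6$ and $\tau(\bm b)=(b_2,\dots,b_6,b_1)$. Since $(0,0,1,1,0,0)\in\mathcal K$, we have $(0,1,1,0,0,0)\in\tau(\mathcal K)$. But $\{2,3,4\}$ is a triplet of $\tau$, so by Lemma~\ref{lem:conv} the embedding $\QE(\tau(\bm b))$ does not express $\chi_{\{2,3\}}$.

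Two constants in the original proofs also need adjusting, with no effect on the statements. In the proof of Theorem~\ref{thm:phase-ens}, the number of $d$-element sets containing $S$ should be $\binom{n-|S|}{d-|S|}$. In the proof of Theorem~\ref{thm:qrac}, the observable should be divided by $2^m$. Neither constant arises in our argument.

\end{document}
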